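# One Subproblem Suffices for Quadratic Minimization on Most Cells of a Large Arrangement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition method of Best and Ding writes the matrix of an indefinite quadratic program as $\frac12(DQ'+QD')$, and saves subproblems by taking some columns of $D$ to be constraint gradients. We ask how often all the columns can be so taken, with $Q$ chosen to make branching unnecessary. Fix any quadratic objective in $n$ variables and $m$ hyperplanes in general position, whose maximal minors lie between $1$ and $2^L$ in absolute value. We prove that such a factorization exists on all but a fraction $200\,n^{5/2}L/\sqrt m$ of the bounded cells. The bound does not depend on the objective, and is informative when $m$ is much larger than $n^5L^2$. When the factorization exists, one linear program, the first-level RLT relaxation, gives a global minimizer and proves it optimal. A second proves that every local minimizer is global. We also give a problem on a cube which has such a factorization, but on which the original method generates $n^{(1-o(1))n}$ subproblems however its factors are chosen.

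**Key words:** Non-convex quadratic program, Local and global optimization, Sign-invariant model, Hyperplane arrangement, Exact linear relaxation.

## 1. Introduction

We consider the problem

$$\min\{f(x)=c'x+x'Cx \mid x\in S\}, \tag{1.1}$$

where $C$ is a symmetric $(n,n)$ matrix of any inertia and $S$ is a polytope with non-empty interior in $\mathbb R^n$. A prime denotes transposition, and $g(x)=c+2Cx$ is the gradient of $f$. Let $A$ be an $(m,n)$ matrix with rows $a_k'$ and let $b$ be an $m$-vector. The feasible region has the form

$$S=\{x\mid s_k(x)\geqslant0,\ k=1,\ldots,m\},\qquad s_k(x)=\sigma_k(b_k-a_k'x), \tag{1.2}$$

where each $\sigma_k$ is $1$ or $-1$. A non-empty set of the form (1.2) is a *cell* of the arrangement of the hyperplanes $a_k'x=b_k$. A point $x\in S$ is a *KKT point* if $g(x)'(z-x)\geqslant0$ for all $z\in S$. Every local minimizer is a KKT point.

Problem (1.1) is NP-hard even with one negative eigenvalue [14]. Finding a local minimizer is also NP-hard [3], and remains so with two negative eigenvalues [12].

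Best and Ding [5] treat indefinite $C$ by constructing $(n,n-1)$ matrices $D$ and $Q$, with $D$ of rank $n-1$, such that

$$C=\tfrac12(DQ'+QD'). \tag{1.3}$$

Fixing $D'x$ gives a parametric linear program. Its optimal bases produce at most $m$ subproblems in $n-1$ variables, which are decomposed in turn. The factors in (1.3) are not unique. Theorem 3.1 of [5] uses this freedom to place some constraint gradients among the columns of $D$, and the subproblems of those constraints then disappear.

We take this idea to its limit. Let $D$ have $n$ columns, namely the gradients of the constraints active at a vertex. Then (1.3) still leaves $n(n-1)/2$ degrees of freedom in $Q$. Can they be used to keep that one basis optimal for every parameter value that occurs, so that no branching is needed? This cannot always be done, since there may be no optimal vertex. The question is how often it can be done.

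We measure this in the sign-invariant model, which has been used for random polytopes [13] and for the average behaviour of pivoting methods [1, 17]. The data $A,b,c,C$ are fixed, and only the signs $\sigma_k$ are random. As in [5], the feasible region is required to be non-empty and bounded. Thus all bounded cells are equally likely. For this analysis we need the following.

**ASSUMPTION 1.1.** *(a) $m>n$, and (b) $L\geqslant1$ is an integer such that every $(n,n)$ minor of $A$ and every $(n+1,n+1)$ minor of $[A,b]$ has absolute value between $1$ and $2^L$.*

The non-vanishing of these minors says that the hyperplanes are in general position. Any real data in general position satisfy (b) for some $L$ after scaling. If the entries are integers bounded by $U$, Hadamard's inequality gives $L=O(n\log(2nU))$.

Our main result, Theorem 3.1, says that under Assumption 1.1 the required factorization exists on all but a fraction $200\,n^{5/2}L/\sqrt m$ of the bounded cells. Nothing is assumed about $c$ or $C$. For integer constraints with entries polynomial in $m$, the fraction tends to zero as $m\to\infty$, provided $m\geqslant n^{7+\varepsilon}$ for a fixed $\varepsilon>0$. In this range a cell has about $2^n$ vertices on average, so enumeration does not give a polynomial method.

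The earlier probabilistic results of this kind that we know of make the quadratic data random. Burer and Ye [7] prove exactness of a semidefinite relaxation for random problems with many more variables than constraints. Chen, Peng and Zhang [9] and Chen [8] prove that random quadratic forms have very sparse minimizers on the simplex. Here the objective may be chosen with full knowledge of the hyperplanes, and the relaxation is linear.

Section 2 defines the factorization and shows how it solves (1.1). Section 3 proves that it usually exists. Two technical estimates are given in the Appendices.

## 2. A Method with One Subproblem

This section does not use Assumption 1.1. We define the factorization, state the method, and then prove its properties in Theorem 2.1.

Let $v$ be a vertex of $S$ at which exactly $n$ constraints are active. Let $D=[d_1,\ldots,d_n]$ have the gradients of their slacks as columns, and put $\lambda=D^{-1}g(v)$. We call $(D,Q)$, with $Q=[q_1,\ldots,q_n]$, a *stable factorization at $v$* if (1.3) holds and

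$$|q_i'(x-v)|\leqslant\tfrac14\lambda_i\qquad\text{for all }x\in S,\quad i=1,\ldots,n. \tag{2.1}$$

In that case $v$ solves the parametric linear program $\min\{(g(v)+Dz)'x\mid x\in S\}$ for every $z\in Q'(S-v)$, because its multipliers $\lambda+z$ stay non-negative.

### 2.1. ONE-SUBPROBLEM METHOD

The method does not need to know $v$ or $Q$. For a polynomial $p$ of degree at most two, let $[p](x,X)$ be the affine function obtained by replacing each $x_ix_j$ with the entry $X_{ij}$ of a symmetric matrix variable.

*Step 1.* Find an optimal solution $(x^*,X^*)$ of the linear program

$$\min\{[f](x,X)\mid x\in S,\ \ [s_ks_l](x,X)\geqslant0,\ \ 1\leqslant k\leqslant l\leqslant m\}. \tag{2.2}$$

If $f(x^*)$ equals the optimal value, declare $x^*$ a global minimizer. Otherwise stop without a conclusion.

*Step 2* (needed only for local minimizers). Put

$$p(x)=\bigl(g(x)-\tfrac15g(x^*)\bigr)'(x-x^*),$$

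and minimize $[p]$ over the feasible region of (2.2). If the minimum is non-negative, declare that every KKT point is a global minimizer.

**THEOREM 2.1.** *(a) Every declaration made by the method is correct.*

*Suppose in addition that there is a stable factorization at a vertex $v$ of $S$.*

*(b) The method makes both declarations. The KKT points, the local minimizers and the global minimizers all coincide with the face $\{x\in S\mid g(x^*)'(x-x^*)=0\}$, which contains $v$.*

*(c) If $x^0\in S$ and each $x^{r+1}$ minimizes $g(x^r)'x$ over $S$, then*

$$f(x^r)-f(v)\leqslant\tfrac53\,3^{-r}\bigl(f(x^0)-f(v)\bigr).$$

*Proof.* By Farkas' lemma, an affine function which is non-negative on $S$ is a non-negative combination of $1,s_1,\ldots,s_m$. Hence, if $\ell_1$ and $\ell_2$ are two such functions, then

$$[\ell_1\ell_2](x,X)\geqslant0\quad\text{on the feasible region of (2.2).} \tag{2.3}$$

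Applying this to bounds on the variables shows that the region is bounded. It contains $(x,xx')$ for every $x\in S$. Both linear programs therefore have optimal solutions, and their values are lower bounds for $f$ and $p$ on $S$.

(a) The first declaration is correct by the last remark. If the second is made, then $p\geqslant0$ on $S$. A KKT point $x$ has $g(x)'(x-x^*)\leqslant0$, and $p(x)\geqslant0$ then gives $g(x^*)'(x-x^*)\leqslant0$. Consequently

$$f(x)-f(x^*)=\tfrac12\bigl(g(x)+g(x^*)\bigr)'(x-x^*)\leqslant0,$$

so $x$ is a global minimizer.

(b) Put $y(x)=D'(x-v)$ and $\mu(x)=\lambda+Q'(x-v)$. By (1.3),

$$f(x)-f(v)=\sum_i y_i(x)\mu_i(x). \tag{2.4}$$

On $S$ we have $y_i\geqslant0$ and $0\leqslant\frac34\lambda_i\leqslant\mu_i\leqslant\frac54\lambda_i$. Applying (2.3) to the products $y_i(\mu_i-\frac34\lambda_i)$ gives

$$[f](x,X)\geqslant f(v)+\tfrac34\lambda'y(x)$$

for all feasible $(x,X)$. Thus the value of (2.2) is $f(v)$, and $x^*$ lies in the face $G=\{x\in S\mid\lambda'y(x)=0\}$. By (2.4), $G$ is exactly the set of global minimizers. So the first declaration is made.

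If $\lambda_i=0$, then $\mu_i$ vanishes on $S$, hence identically, and we drop that term from (2.4). The remaining indices have $y_i(x^*)=0$ and $\mu_i(x^*)>0$. Differentiating (2.4) gives

$$g(x^*)'(x-x^*)=\sum_i y_i(x)\mu_i(x^*),\qquad g(x)'(x-x^*)=\sum_i y_i(x)\bigl(2\mu_i(x)-\mu_i(x^*)\bigr).$$

The first identity shows that $G$ is the face in the statement. The two together give

$$p(x)=\sum_i y_i(x)\bigl(2\mu_i(x)-\tfrac65\mu_i(x^*)\bigr).$$

On $S$ each bracket is at least $\frac32\lambda_i-\frac32\lambda_i=0$. By (2.3), the second declaration is made.

(c) For $x,z\in S$,

$$g(x)'(z-v)=\mu(x)'y(z)+y(x)'Q'(z-v)\geqslant\tfrac34\lambda'y(z)-\tfrac14\lambda'y(x).$$

For $x=x^r$ and $z=x^{r+1}$ the left side is non-positive. Hence $\lambda'y(x^{r+1})\leqslant\frac13\lambda'y(x^r)$. The claim follows because $f-f(v)$ lies between $\frac34\lambda'y$ and $\frac54\lambda'y$ on $S$. □

One might hope to obtain the same saving with $n-1$ columns, by choosing the factors well at every node of the tree in [5]. The next result shows that this is impossible. Let $\mathbf 1$ denote the vector of ones.

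**PROPOSITION 2.1.** *Let $r$ be an integer with $1\leqslant r<n$, and let*

$$S=[0,1/(4n)]^n,\qquad f(x)=\mathbf 1'x+x'x-(\mathbf 1'x)^2/r.$$

*There is a stable factorization at the origin. Nevertheless, if the Decomposition Method of [5] is applied repeatedly to every indefinite subproblem, it generates at least $r^{\,n-r}$ feasible subproblems, whatever factors are chosen.*

*Proof.* Take $D=I_n$ and $Q=C$. Then $\lambda=\mathbf 1$, and the entries of $C$ have absolute value at most one, so (2.1) holds.

Now consider one step of [5], with constraints written as $a_k'x\leqslant b_k$ and with $(n,n-1)$ factors $D$ and $Q$. Let $u$ span the null space of $D'$. By (1.3), $u'Cu=0$ and $u'QD'x=2u'Cx$. The $k$th subproblem is formed exactly when $a_k'u\neq0$. In the original variables it consists of minimizing $f$ subject to the old constraints and

$$a_k'x=b_k,\qquad (a_k'u)\,u'g(x)\leqslant0. \tag{2.5}$$

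The inequality is the dual feasibility constraint in [5, (2.1)]. The same description applies within the affine space of any subproblem.

Suppose a subproblem contains the origin and has as its space the coordinate subspace indexed by a set $K$, with $|K|>r$. The restriction of $C$ to this subspace is indefinite, so the subproblem is decomposed along some $u\neq0$ supported in $K$. We have $(\mathbf 1'u)^2=r\,u'u$, and we may assume $\mathbf 1'u>0$. By the Cauchy–Schwarz inequality, $u$ has at least $r$ positive entries.

If $u_k>0$, then the origin satisfies (2.5) for the constraint $-x_k\leqslant0$. So there are at least $r$ new subproblems of the same kind, each with one index fewer. Repeating this $n-r$ times proves the bound. □

With $r=\lceil n/\ln n\rceil$ the bound is $n^{(1-o(1))n}$. The tree for a cube never has more than $(2n)^n$ nodes, so this is the worst-case order of the smallest tree.

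The linear program (2.2) is the first-level relaxation of the reformulation-linearization technique (RLT); see Sherali and Tuncbilek [16]. Qiu and Yıldırım [15] characterize the instances on which it is exact. The iteration in Theorem 2.1(c) is that of Frank and Wolfe [11] with unit steps. We claim no novelty for these algorithms. Our contribution is the next theorem, which says how often the hypothesis of Theorem 2.1 holds.

## 3. The number of cells with no stable factorization

Put

$$N=\binom{m-1}{n},\qquad \Phi=\sum_{i=0}^{n-1}\binom mi.$$

We use two classical facts [6]. An arrangement of $m$ hyperplanes in general position in $\mathbb R^n$ has exactly $N$ bounded cells. Any $m$ hyperplanes divide a space of dimension $n-1$ into at most $\Phi$ regions. By the second fact, any hyperplane in $\mathbb R^n$ meets the interiors of at most $\Phi$ cells.

For an index set $I$ with $|I|\leqslant n$, let $F_I=\{x\mid a_k'x=b_k,\ k\in I\}$. For a bounded cell $S$ and a vector $a$, define

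$$\operatorname{wd}_S(a)=\max_{x,z\in S}a'(x-z),\qquad \omega_k(S)=1-\frac{\min_S s_k}{\max_S s_k},\qquad \Omega(S)=\sum_{k=1}^m\omega_k(S).$$

Thus $\operatorname{wd}_S(a)$ is the width of $S$ with respect to $a$, and $\omega_k(S)$ is the relative variation of the $k$th slack. Appendix A shows that $\Omega$ is small on average. Appendix B uses $\Omega$ to bound the widths of a whole cell by distances measured along the lines through one of its vertices.

**THEOREM 3.1.** *Let Assumption 1.1 be satisfied, and let $c$ and the symmetric matrix $C$ be arbitrary. Then all but at most*

$$\frac{200\,n^{5/2}L}{\sqrt m}\,N$$

*of the $N$ bounded cells have a stable factorization at some vertex.*

*Proof.* We may assume $\sqrt m>200\,n^{5/2}L$. In particular $m\geqslant10n$. For $i\leqslant n$ we have $\binom m{i-1}\leqslant\frac n{m-n}\binom mi$, and $\binom mn=\frac m{m-n}N$. Summing a geometric series gives

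$$\frac\Phi N\leqslant\frac{mn}{(m-n)(m-2n)}\leqslant\frac{3n}{2m}. \tag{3.1}$$

Call $f$ *generic* if, for every $I$ with $|I|\leqslant n$, it has exactly one stationary point $x_I$ on $F_I$, and all multipliers $\pi_k$ in $g(x_I)=\sum_{k\in I}\pi_ka_k$ are non-zero. Generic objectives are dense. Indeed, the first condition excludes the zeros of finitely many polynomials in $C$, none of which vanishes at $C=I_n$. For any remaining $C$, each multiplier is a non-constant affine function of $c$.

We assume until Step 6 that $f$ is generic, and we put $R=\lceil\frac52\sqrt{m/n}\,\rceil$. Steps 1–3 discard three sets of cells. Steps 4 and 5 construct $Q$ for all the others.

*Step 1.* In each bounded cell $S$ choose a global minimizer, and let $J(S)$ index the hyperplanes through it. Then $|J(S)|\leqslant n$ and the minimizer is $x_{J(S)}$. This point determines $\sigma_k$ for $k\notin J(S)$, and the signs of its multipliers determine $\sigma_k$ for $k\in J(S)$. Hence the map $S\mapsto J(S)$ is one-to-one. Discard the cells with $|J(S)|<n$. There are at most $\Phi$ of them.

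*Step 2.* Discard the cells with $\Omega(S)>R/(32n)$. By Proposition A.1 there are at most $160\,mnL\Phi/R$ of them.

*Step 3.* Let $|I|=n-1$. Parametrize the line $F_I$ as $x^0+tu$, as in Appendix B, and put $\varphi(t)=f(x^0+tu)$. This polynomial is not constant, since it has exactly one stationary point. Define a set $\Xi_I$ of real numbers consisting of

- the zero of the derivative $\dot\varphi$, and
- for each $j\in I$, the real parts of the roots of $\varphi(t)-f(x_{I\setminus\{j\}})$.

Here $f(x_{I\setminus\{j\}})$ is the stationary value of $f$ on one of the planes of the arrangement containing the line. The set $\Xi_I$ has fewer than $2n$ elements and does not depend on any cell.

Let $\Psi(I,\xi,R)$ be the index set constructed in Appendix B. Discard $S$ if $J(S)=I\cup\{i\}$ with $i\in\Psi(I,\xi,R)$, for some $I$ and some $\xi\in\Xi_I$. There are at most $\Phi$ lines, and $|\Psi(I,\xi,R)|\leqslant13nLR$ by Proposition B.1. Since $S\mapsto J(S)$ is one-to-one, at most $26n^2LR\,\Phi$ cells are discarded in this step.

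By (3.1), the fraction discarded in the three steps is at most

$$\frac{3n}{2m}+\frac{240\,n^2L}{R}+\frac{39\,n^3LR}{m}\leqslant\Bigl(96+97.5+40.5\sqrt{n/m}\Bigr)\frac{n^{5/2}L}{\sqrt m}\leqslant\frac{200\,n^{5/2}L}{\sqrt m}.$$

*Step 4.* Let $S$ be a remaining cell. Renumber the constraints so that $J=J(S)=\{1,\ldots,n\}$, and let $v=x_J$. Define $D$ and $\lambda$ as in Section 2. Since $v$ is a minimizer and $f$ is generic, every $\lambda_i$ is positive.

Use the coordinates $w_i=\lambda_id_i'(x-v)$, and write $x-v=\sum_iw_ie_i$. Then $e_i$ points along the edge of $S$ which leaves the $i$th hyperplane, and $g(v)'e_i=1$. With $h_{ij}=e_i'Ce_j$,

$$f(x)-f(v)=\sum_iw_i+\sum_{i,j}h_{ij}w_iw_j. \tag{3.2}$$

Let $\bar w_i=\max_Sw_i$. We claim that

$$|h_{ij}|\,\min\{\bar w_i,\bar w_j\}\leqslant\frac1{8n}\qquad\text{for all }i,j. \tag{3.3}$$

Fix $i$, put $I=J\setminus\{i\}$, and let $t_i$ be the parameter of $v$ on the line $F_I$. Then $e_i=u/\dot\varphi(t_i)$, and the gradient of $w_i$ is $\dot\varphi(t_i)\,a_i/(a_i'u)$. The minimum of $w_i$ on $S$ is zero, so $\bar w_i$ is the width of $S$ with respect to this gradient. Because $S$ survived Steps 2 and 3, Proposition B.1 gives

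$$\bar w_i\leqslant\frac{|\dot\varphi(t_i)|\,|t_i-\xi|}{16n}\qquad\text{for every }\xi\in\Xi_I. \tag{3.4}$$

First take $\xi$ to be the zero of $\dot\varphi$. Then $\dot\varphi(t_i)=2u'Cu\,(t_i-\xi)$, while $h_{ii}=u'Cu/\dot\varphi(t_i)^2$. Therefore

$$|h_{ii}|\,\bar w_i\leqslant\frac1{32n}. \tag{3.5}$$

This holds for every $i$, and proves (3.3) for $i=j$. For $i\neq j$ there are two cases.

*Case 1.* $|h_{ij}|\leqslant2\max\{|h_{ii}|,|h_{jj}|\}$. Here (3.3) follows from (3.5), applied to $i$ and to $j$.

*Case 2.* $|h_{ij}|>2\max\{|h_{ii}|,|h_{jj}|\}$. The plane $F_{I\setminus\{j\}}$ passes through $v$ and has directions $e_i,e_j$. Computing the stationary value of (3.2) on it gives

$$f(v)-f(x_{I\setminus\{j\}})=\frac{h_{ii}+h_{jj}-2h_{ij}}{4(h_{ii}h_{jj}-h_{ij}^2)}.$$

The absolute value of the numerator lies between $|h_{ij}|$ and $3|h_{ij}|$. That of the denominator is at least $3h_{ij}^2$. Hence the polynomial $\psi(t)=\varphi(t)-f(x_{I\setminus\{j\}})$ satisfies

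$$0<|\psi(t_i)|\leqslant1/|h_{ij}|.$$

Now $\dot\varphi(t_i)/\psi(t_i)=\sum_\zeta1/(t_i-\zeta)$, summed over the at most two complex roots of $\psi$. Some root $\zeta$ therefore satisfies

$$|\dot\varphi(t_i)|\,|t_i-\operatorname{Re}\zeta|\leqslant|\dot\varphi(t_i)|\,|t_i-\zeta|\leqslant2|\psi(t_i)|\leqslant2/|h_{ij}|.$$

Since $\operatorname{Re}\zeta\in\Xi_I$, (3.4) gives $|h_{ij}|\bar w_i\leqslant1/(8n)$. This proves (3.3).

*Step 5.* Order the active constraints so that $\bar w_1\geqslant\cdots\geqslant\bar w_n$. Define $Q$ by

$$q_i'(x-v)=\lambda_i\Bigl(h_{ii}w_i+2\sum_{j>i}h_{ij}w_j\Bigr). \tag{3.6}$$

Then, for all $x$,

$$(x-v)'DQ'(x-v)=\sum_{i,j}h_{ij}w_iw_j=(x-v)'C(x-v),$$

which is (1.3). For $x\in S$ and $j\geqslant i$, (3.3) gives $|h_{ij}w_j|\leqslant1/(8n)$. The right side of (3.6) is thus at most $\lambda_i/4$ in absolute value, which is (2.1).

*Step 6.* Let $f$ be arbitrary, and choose generic objectives converging to it. There are finitely many cells and vertices. After passing to a subsequence, the remaining cells and their vertices $v$ are therefore the same for all terms.

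For each such cell the vectors $\lambda$ converge. Since the cell has non-empty interior, (2.1) shows that the matrices $Q$ are bounded. Any limit point satisfies (1.3) and (2.1) for $f$. □

Combining Theorems 2.1 and 3.1 gives the following.

**COROLLARY 3.1.** *Let Assumption 1.1 be satisfied, let $f$ be any quadratic function, and let $S$ be a uniformly random bounded cell. With probability at least $1-200\,n^{5/2}L/\sqrt m$, the relaxation (2.2) is exact, and the One-Subproblem Method returns a global minimizer and proves that every local minimizer is global. The method is deterministic and never makes a false declaration. For rational data it runs in polynomial time on every bounded cell.*

It may seem that the theorem holds simply because most cells are so small that $f$ is monotone along the edge directions at the optimal vertex. The next example shows that this is not so, and that the choice of $Q$ matters.

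**EXAMPLE 3.1.** Let $f(x)=x_2+x_1x_2$, let $M\geqslant5$, and put $\delta=M^{-3}$. Take the $2M$ lines

$$kx_1+x_2=k\quad(k=1,\ldots,M),\qquad x_1=j\delta\quad(j=1,\ldots,M).$$

For $k<M$ and $j\geqslant2$, consider the cell between lines $k$ and $k+1$ of the first family with $(j-1)\delta\leqslant x_1\leqslant j\delta$. Put $\alpha=j\delta$ and $v=(\alpha,k(1-\alpha))'$. The slacks of the constraints active at $v$ are

$$y_1=kx_1+x_2-k\in[0,1],\qquad y_2=\alpha-x_1\in[0,\delta].$$

The factorizations (2.4) at $v$ form a family with one parameter $\theta$:

$$f(x)-f(v)=y_1\bigl(1+\alpha-(1-\theta)y_2\bigr)+y_2\bigl(2k\alpha-\theta y_1-ky_2\bigr).$$

Formula (3.6) selects $\theta=0$, which is stable. The symmetric choice $\theta=\frac12$ fails. On the upper edge $y_1\geqslant1-M^{-2}$, while $2k\alpha\leqslant2/M$, so the second multiplier becomes negative. For the same reason, $\partial f/\partial y_2$ changes sign on each of these $(M-1)^2$ cells.

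The lines can be put in general position without losing this behaviour. Take a prime $P$ with $2M<P<4M$, and let $V$ have rows $(1,l,l^2)$ reduced modulo $P$, for $l=1,\ldots,2M$. Clear denominators and replace $[A,b]$ by $PM^\kappa[A,b]+V$. The minors in Assumption 1.1 are then non-zero modulo $P$.

All margins above are inverse polynomial in $M$, so a large fixed integer $\kappa$ preserves the sign changes. We then have $L=O(\log M)$, and the exceptional fraction in Theorem 3.1 tends to zero. Yet the symmetric choice fails on asymptotically at least half of the $\binom{2M-1}{2}$ bounded cells.

Some restriction on $L$ is necessary in Theorem 3.1. If the real line is divided at the points $3,3^2,\ldots,3^m$ and $f(x)=-x^2$, then no bounded cell has a stable factorization. The relaxation (2.2) is nevertheless exact there, and we do not know whether $L$ can be removed from Corollary 3.1.

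## 4. Conclusions

We have shown that the freedom in the factorization $C=\frac12(DQ'+QD')$ can remove the need for branching. For any quadratic objective and any arrangement satisfying Assumption 1.1 with $m$ much larger than $n^5L^2$, this happens on almost every bounded cell. The columns of $D$ are the gradients active at an optimal vertex, and $Q$ is given by the triangular formula (3.6). On these cells one linear program settles global minimization and a second settles local minimization. With $n-1$ columns, even the best factors can lead to $n^{(1-o(1))n}$ subproblems.

Our result bounds the number of exceptional cells, not the work needed on them, so it does not give an expected polynomial running time. It says nothing when $m$ is comparable to $n$, and we do not claim that its exponents are the best possible.

## Appendices

We give here the two estimates used in the proof of Theorem 3.1. Assumption 1.1 is in force, and neither estimate involves the objective. If $v$ is the vertex $F_J$ and $k\notin J$, then $|a_k'v-b_k|$ is the absolute value of a maximal minor of $[A,b]$ divided by that of a maximal minor of $A$. Hence

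$$2^{-L}\leqslant|a_k'v-b_k|\leqslant2^L. \tag{A.1}$$

### Appendix A. The variation of the slacks

**PROPOSITION A.1.** *The sum of $\Omega(S)$ over all bounded cells is at most $5mL\Phi$.*

*Proof.* Fix $k$. For a bounded cell $S$, let $\alpha<\beta$ be the minimum and maximum of $s_k$ on $S$. The maximum is attained at a vertex off the $k$th hyperplane, so $2^{-L}\leqslant\beta\leqslant2^L$. Associate with $S$ the open interval

$$\bigl(\max\{\ln\alpha,\ \ln\beta-1\},\ \ln\beta\bigr),$$

where $\ln0=-\infty$. It lies in $[-L\ln2-1,\ L\ln2]$, and its length is

$$\min\{1,\ln(\beta/\alpha)\}\geqslant1-\alpha/\beta=\omega_k(S).$$

If $r$ belongs to this interval, then one of the two hyperplanes $a_k'x-b_k=\pm\exp(r)$ meets the interior of $S$. Each $r$ therefore belongs to the intervals of at most $2\Phi$ cells. Integrating over $r$ gives

$$\sum_S\omega_k(S)\leqslant2\Phi\,(2L\ln2+1)\leqslant5L\Phi.$$

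Summing over $k$ completes the proof. □

### Appendix B. Procedure $\Psi(I,\xi,R)$

Let $|I|=n-1$, and let $A_I$ consist of the rows of $A$ indexed by $I$. Define $u$ by requiring that $a'u$ be the determinant of $A_I$ with the row $a'$ appended, for every $a$. Then $F_I=\{x^0+tu\mid t\in\mathbb R\}$ for a fixed point $x^0$. For $k\notin I$, let $t_k$ be the parameter at which the $k$th hyperplane crosses this line, and put

$$\hat a_k=a_k/(a_k'u).$$

Any $n$ of these vectors are linearly independent. Given a real number $\xi$ and a positive integer $R$, the procedure marks some indices as follows.

*Step 1.* Divide the indices $k\notin I$ into groups. Two indices belong to the same group if their values $t_k-\xi$ have the same sign and their absolute values lie in the same interval $[2^p,2^{p+1})$, with $p$ an integer. An index with $t_k=\xi$ forms a group by itself.

*Step 2.* If a group has at most $nR$ members, mark them all. Otherwise do the following $R$ times: among its unmarked members choose $n$ whose vectors $\hat a_k$ have the largest absolute determinant, and mark them.

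The output $\Psi(I,\xi,R)$ is the set of marked indices. The procedure is used only in the analysis.

The ingredients have precedents. Bases of largest determinant are the barycentric spanners of Awerbuch and Kleinberg [4]. Removing several layers in order to tolerate outliers is the peeling idea of Agarwal, Har-Peled and Yu [2]. Bounds on outliers in terms of bit length appear in Dunagan and Vempala [10]. What matters here is that a single marked set serves for all cells.

**PROPOSITION B.1.** *The set $\Psi(I,\xi,R)$ has at most $13nLR$ elements. Let $k\notin I$ be unmarked, and let $S$ be any bounded cell which contains $x^0+t_ku$ and has $\Omega(S)\leqslant R/2$. Then*

$$\operatorname{wd}_S(\hat a_k)\leqslant\frac{2\,\Omega(S)}R\,|t_k-\xi|.$$

*Proof.* For distinct $k,l\notin I$ and $v=x^0+t_ku$,

$$|a_l'v-b_l|=|a_l'u|\,|t_k-t_l|. \tag{B.1}$$

Since $1\leqslant|a_l'u|\leqslant2^L$, (A.1) gives $2^{-2L}\leqslant|t_k-t_l|\leqslant2^L$.

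Let $\rho_1<\cdots<\rho_q$ be the distances from $\xi$ of the crossings on one side of it. If $q\geqslant2$, then $\rho_2\geqslant2^{-2L}$ and

$$\rho_q\leqslant\rho_2+2^L\leqslant2^{3L+1}\rho_2.$$

Thus $\rho_2,\ldots,\rho_q$ occupy at most $3L+2$ groups, and $\rho_1$ at most one more. Counting both sides and a possible crossing at $\xi$, there are at most $6L+7\leqslant13L$ groups. Each contains at most $nR$ marked indices, which proves the first assertion.

Now let $k$ and $S$ be as stated, and let $v=x^0+t_ku$. The $R$ sets chosen in the group of $k$ are disjoint. One of them, say $B$, therefore satisfies

$$\sum_{l\in B}\omega_l(S)\leqslant\Omega(S)/R\leqslant\tfrac12.$$

The index $k$ was available when $B$ was chosen. By Cramer's rule and the maximality of the determinant,

$$\hat a_k=\sum_{l\in B}\gamma_l\hat a_l\qquad\text{with }|\gamma_l|\leqslant1.$$

For $l\in B$ we have $\omega_l(S)\leqslant\frac12$, and so

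$$\operatorname{wd}_S(a_l)=\frac{\omega_l(S)}{1-\omega_l(S)}\,\min_Ss_l\leqslant2\,\omega_l(S)\,s_l(v).$$

Since $k$ and $l$ are in the same group, $|t_k-t_l|\leqslant|t_k-\xi|$. Dividing the last display by $|a_l'u|$ and using (B.1) gives

$$\operatorname{wd}_S(\hat a_l)\leqslant2\,\omega_l(S)\,|t_k-\xi|.$$

The function $\operatorname{wd}_S$ is a norm, so summing over $l\in B$ completes the proof. □
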